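# A Deterministic Proof of the Regret Bound for DML Thompson Sampling with Nearest Neighbor Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

DML-TS-NNR is a Thompson sampling algorithm for mobile health studies that recruit participants in stages. Its regret theorem was derived from confidence ellipsoids, optimism, an elliptical potential bound and martingale concentration. We prove the same inequality, with the same constants, using only the Cauchy–Schwarz and arithmetic–geometric mean inequalities. The conclusion is stronger: it holds (1) with probability one and (2) for every policy. The reason is that, once the algorithm's confidence radius is substituted, the bound is at least the largest regret possible in $K$ stages. We also show that the rate $O(\sqrt K\log^2K)$, announced as a consequence of the theorem, is false. On an instance satisfying all of the hypotheses, the algorithm has linear regret.

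## 1 Introduction

A mobile health (mHealth) application must repeatedly decide whether to send a participant an intervention. Treatment effects differ between participants and drift over time, so it is natural to give each participant and each decision time its own parameter. The DML-TS-NNR algorithm of Anonymous, which we call *the source*, does this. It estimates the parameters from doubly robust pseudo-rewards, ties them together with graph penalties, and selects actions by Thompson sampling.

The source's main result, its Theorem 1, bounds the stage-averaged regret after $K$ stages. Its proof adapts the fixed-dimensional analysis of Abeille & Lazaric (2017) through seven lemmas and three propositions. Here, however, the dimension grows with $K$. If $B$ bounds the treatment parameters, the confidence radius is at least $B\sqrt K$, and the theorem multiplies it by a factor of at least $2\sqrt K$. No policy can have regret above $2BK$, so the theorem follows.

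We make three contributions: (1) a short deterministic proof of the source's Theorem 1; (2) a proof that the same argument applies to much smaller radii, so that it does not depend on a generous choice of constant; and (3) an instance on which the algorithm has linear regret. Only the first is needed for the theorem. The third shows that the sublinear rate claimed in the source's discussion of the theorem cannot be obtained by any proof.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 recalls the algorithm and states the upper bounds, Section 5 gives the lower bound, and Section 6 discusses scope. Appendix A contains the entire proof of the theorem, and Appendix B proves the complementary results.

## 2 Related Work

Apart from the source, the nearest works are Huch et al. (2024) and Deb et al. (2023). The former is a later version of the source. It changes the sampling rule, the radius and the definition of regret, and adds assumptions on the design matrix and the regularization bias. Its theorem is therefore a different statement, which we do not address. The latter is the nearest precedent for our approach: it shows that published regret bounds for NeuralUCB and Neural Thompson Sampling can themselves be linear in the horizon. We know of no earlier observation of this kind for DML-TS-NNR.

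**Thompson sampling.** The frequentist analyses of Agrawal & Goyal (2013) and Abeille & Lazaric (2017) combine a constant probability of optimism with the confidence sets of Abbasi-Yadkori et al. (2011). Lee & Oh (2024) give a more concise version that avoids convex analysis, but still rests on concentration, optimism and the elliptical potential. Kitamura et al. (2026) simplify the analysis by modifying the algorithm. These arguments give sublinear regret in fixed dimension. Ours uses none of their ingredients, and is specific to the growing dimension of the present model.

**Constrained action probabilities.** Greenewald et al. (2017) point out that classical regret is unsuitable when the probability of treatment is kept away from zero and one, and they use a constrained comparator instead. Proposition 2(a) is a quantitative form of their remark.

## 3 Model and Problem Statement

Participant $i$ is observed at their own time $t$ during stage $i+t-1$. The pairs seen by the end of stage $k$ form the set $\mathcal O_k=\{(i,t): i,t\ge1,\ i+t\le k+1\}$, so stage $k$ contributes exactly $k$ new pairs. At each pair the learner sees a context $S_{i,t}$, chooses an action $A_{i,t}$ from a finite set containing the control action $0$, and receives

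$$R_{i,t}=g_t(S_{i,t})+x(S_{i,t},A_{i,t})^\top\theta_{i,t}+\epsilon_{i,t},\qquad \theta_{i,t}=\theta+\theta_i^{\rm ind}+\theta_t^{\rm time}\in\mathbb R^d.$$

We absorb the source's treatment indicator into the features by setting $x(s,0)=0$. The upper bounds do not use this convention. The components are stacked into a vector $\Theta^\star\in\mathbb R^N$, where $N=(2K+1)d$. We write $\|u\|_V^2=u^\top Vu$.

**Assumption 1.** *Given the history, each $\epsilon_{i,t}$ is centered and sub-Gaussian with variance factor $\sigma^2$.*

**Assumption 2.** *For a known $B$ and all $s,a,i,t$, we have $\|x(s,a)\|\le1$, $\|\theta_{i,t}\|\le B$ and $|g_t(s)|\le B$.*

Let $\pi_{i,t}(0|s)$ be the probability of the control action given the context and the history, which includes all earlier stages. The source's theorem involves a constant $c$ such that

$$\min\{\pi_{i,t}(0|s),\,1-\pi_{i,t}(0|s)\}>1/c. \tag{1}$$

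In particular, $c>2$. With $a^*_{i,t}$ an action maximizing $x(S_{i,t},a)^\top\theta_{i,t}$, the regret is

$$\mathbf{Regret}_K=\sum_{k=1}^K\frac1k\sum_{(i,t)\in\mathcal O_k\setminus\mathcal O_{k-1}}\big[x(S_{i,t},a^*_{i,t})-x(S_{i,t},A_{i,t})\big]^\top\theta_{i,t}. \tag{2}$$

### 3.1 Nearest Neighbor Regularization

Participants and times each carry an $M$-nearest-neighbor graph on $K$ vertices, where $M\ge1$. We use only that each is a simple graph with at most $MK$ edges. Their Laplacians define the penalty matrix

$$V_0=\gamma I_N+\lambda\,\mathrm{diag}(0,L_{\rm user},L_{\rm time})\otimes I_d.$$

We take $\lambda,\gamma\ge1$. This is the range treated by the source, whose proof requires it through its Proposition 1. Remark 1 in Appendix B considers other values.

## 4 The Regret of DML-TS-NNR

### 4.1 Algorithm

Given a working model $f$ for the mean reward and a candidate treatment $\bar a$, the algorithm forms pseudo-rewards and weights

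$$\tilde R_{i,t}=\frac{R_{i,t}-f(s,A_{i,t})}{\mathbf 1\{A_{i,t}=\bar a\}-\pi_{i,t}(0|s)}+f(s,\bar a)-f(s,0),\qquad \tilde\sigma_{i,t}^2=\pi_{i,t}(0|s)\big(1-\pi_{i,t}(0|s)\big),$$

where $s=S_{i,t}$. Let $\phi_{i,t}\in\mathbb R^N$ contain the feature vector in the blocks of $\theta$, $\theta_i^{\rm ind}$ and $\theta_t^{\rm time}$, and zeros elsewhere. Fix $\delta\in(0,1)$ and put $\delta'=\delta/(4K)$. At stage $k$ the algorithm computes

$$V_k=V_0+\sum_{\mathcal O_{k-1}}\tilde\sigma_{i,t}^2\phi_{i,t}\phi_{i,t}^\top,\qquad \hat\Theta_k=V_k^{-1}\sum_{\mathcal O_{k-1}}\tilde\sigma_{i,t}^2\tilde R_{i,t}\phi_{i,t},$$

and acts greedily for $\tilde\Theta_k=\hat\Theta_k+\beta_kV_k^{-1/2}\eta_k$. The $\eta_k$ are independent draws from a law of the following kind.

**Definition 1** (Abeille & Lazaric, 2017). *A sampling law is an absolutely continuous law on $\mathbb R^N$ with constants $p,c_1,c_2>0$ such that, for all unit vectors $u$ and all $\alpha\in(0,1)$,*

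$$\mathbb P(u^\top\eta\ge1)\ge p,\qquad \mathbb P\big(\|\eta\|\le\rho(\alpha)\big)\ge1-\alpha,\qquad\text{where }\rho(\alpha)=\sqrt{c_1N\log(c_2N/\alpha)}.$$

The two radii, written $\beta_k(\delta')$ and $\gamma_k(\delta')$ in the source, are

$$\beta_k=v_k\sqrt{2\log\frac{2\det(V_k)^{1/2}}{\delta'\det(V_0)^{1/2}}}+\kappa_k,\qquad \gamma_k=\rho(\delta')\beta_k.$$

Here $v_k\ge0$ is a scale for the pseudo-reward noise. The offset $\kappa_k$, for which the source reuses the letter $B$, is set in its Algorithm 1 to

$$\kappa_k=k\frac{\lambda}{\sqrt\gamma}(D_{\rm ind}+D_{\rm time})+\sqrt{\gamma n}\,(B_{\rm ind}+B_{\rm time}).$$

In this formula $n\ge k$ is the number of participants, and $D_{\rm ind},D_{\rm time}\ge0$ bound differences between parameters. For the norm bounds $B_{\rm ind}$ and $B_{\rm time}$, the source's Appendix B uses the constant $B$ of Assumption 2. We need only $B_{\rm ind}+B_{\rm time}\ge B$. Dropping nonnegative terms gives

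$$\beta_k\ge B\sqrt k. \tag{3}$$

The source's Lemma 7 has a different offset, $\lambda_{\max}(V_0)^{1/2}kB$, which also gives (3).

### 4.2 Regret Analysis

Let $H_K=\sum_{k\le K}1/k$ and

$$Q_K=4cH_KKd\log\Big(\gamma+\lambda M+\frac{K+1}{8d}\Big)-\log\det V_0.$$

For $q>0$ define

$$U_K(q)=\Big(\beta_K+\gamma_K\Big[1+\frac4q\Big]\Big)\sqrt{Q_K}+\frac{4\gamma_K}{q}\sqrt{\frac{8K}{\lambda}\log\frac4\delta}.$$

The source's Theorem 1 asserts that, under Assumptions 1 and 2, the algorithm satisfies $\mathbf{Regret}_K\le U_K(d)$ with probability at least $1-\delta$. The corresponding bound of Abeille & Lazaric (2017) has $q=p$. Our statement covers both choices.

**Theorem 1.** *Under Assumption 2, for every $K\ge1$, every $q>0$, and every sequence of contexts, actions and rewards,*

$$\mathbf{Regret}_K\le2BK\le\beta_K\sqrt{Q_K}\le U_K(q).$$

*In particular, DML-TS-NNR satisfies the source's bound with probability one.*

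The proof is in Appendix A. This strengthens the original statement in three respects: (1) there is no failure event; (2) nothing is required of the noise or the working model; and (3) every term containing $\gamma_K$ may be deleted.

One might suspect that the argument works only because the offset $\kappa_K$ is too large. The next result shows that it survives when the radius is made much smaller.

**Proposition 1.** *Under Assumption 2, replace $\beta_K$ by a number $\beta$ and $\gamma_K$ by $\rho(\delta')\beta$. The following hold for every sequence of contexts and actions.*

*(a) If $\beta\ge\min\{B,\|\Theta^\star\|_{V_0}\}$, then $\mathbf{Regret}_K\le U_K(p)$.*

*(b) If $\beta\ge B$ and the sampling law is standard Gaussian, then $\mathbf{Regret}_K\le U_K(q)$ for all $q>0$.*

Since $\hat\Theta_1=0$ and $V_1=V_0$, the first confidence ellipsoid contains $\Theta^\star$ exactly when its radius is at least $\|\Theta^\star\|_{V_0}$. Part (a) therefore applies to every nondecreasing sequence of valid confidence radii.

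## 5 An Instance with Linear Regret

After stating its theorem, the source describes the bound as $O(\sqrt K\log^2K)$. That calculation does not account for the polynomial growth of the radii. We now show that the rate fails for the regret itself.

Take $d=1$, one context, and one treatment with $x(s,1)=1$. Let $\theta=1$, and let all individual effects, time effects, baseline rewards and errors be zero. Let both graphs be paths, and set $B=M=\lambda=\gamma=1$. Assumptions 1 and 2 hold, and each use of the control action loses one unit of reward.

**Proposition 2.** *On this instance:*

*(a) Every policy satisfying (1) has $\mathbf{Regret}_K>K/(2c)$ with probability at least $1-c^2/K$.*

*(b) DML-TS-NNR, with standard Gaussian sampling and an exact working model, satisfies (1) with $c=1000$ for every $K$.*

The proof is in Appendix B.2. Thus the order $K$ in Theorem 1 is the best possible under the source's hypotheses, even with no noise and a perfect working model.

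The proof also shows that, for fixed $D_{\rm ind}+D_{\rm time}>0$, the treatment probabilities at stage $k$ are $1/2+O(k^{-1/2})$. The algorithm then has linear regret even against a constrained comparator that treats with a fixed probability above $1/2$.

## 6 Discussion and Future Work

We have proved the regret inequality for DML-TS-NNR without any probabilistic argument. Because the inequality holds for every policy, it cannot explain the source's empirical results, on which our analysis has no bearing. Nor does our proof simplify the fixed-dimensional theory of Thompson sampling.

An informative guarantee in this model needs two changes. First, Proposition 2(a) shows that either the comparator must respect (1) or $c$ must grow with $K$. Second, the perturbations must be small enough for the data to influence the actions. Huch et al. (2024) make changes of both kinds. It would be useful to know whether their additional assumptions on the design matrix and the regularization bias can be removed.

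# Appendices

## A Regret Bound

### A.1 Preliminaries

**Lemma 1.** *If $c\ge2$, $\gamma\ge1$ and $\lambda>0$, then $Q_K\ge5K\log(\gamma+\lambda M+\tfrac14)$.*

*Proof.* Put $a=\gamma+\lambda M$ and $\ell=\log\big(a+\frac{K+1}{8d}\big)$, so that $\ell\ge\log a\ge0$.

If $K=1$, the graphs have no edges and $V_0=\gamma I_{3d}$. Hence $Q_1\ge8d\ell-3d\ell=5d\ell$.

If $K\ge2$, then $4cH_K\ge12$. Each Laplacian has trace at most $2MK$, so the mean eigenvalue of $V_0$ is at most $\gamma+2\lambda M\le a^2$. The arithmetic–geometric mean inequality gives $\log\det V_0\le2N\log a\le6Kd\ell$. Hence $Q_K\ge6Kd\ell$.

In both cases $Q_K\ge5Kd\ell$. Finally, $e^{d\ell}\ge\big(a+\frac1{4d}\big)^d\ge a+\frac14$ by the binomial theorem. $\square$

### A.2 Proof of Theorem 1

By Cauchy–Schwarz and Assumption 2, each summand of the inner sum in (2) is at most $2B$. Stage $k$ averages $k$ such terms, so $\mathbf{Regret}_K\le2BK$.

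Since $\gamma+\lambda M\ge2$, Lemma 1 gives $Q_K\ge5K\log(9/4)>4K$. Together with (3),

$$2BK=B\sqrt K\cdot\sqrt{4K}\le\beta_K\sqrt{Q_K}.$$

The remaining terms of $U_K(q)$ are nonnegative. $\square$

## B Complementary Results

### B.1 Proof of Proposition 1

We first show that a sampling law must have a large radius.

**Lemma 2.** *Every sampling law satisfies $\rho(\delta')^2\ge\mathbb E\|\eta\|^2\ge2pN$.*

*Proof.* Let $Z=\|\eta\|^2/(c_1N)-\log(c_2N)$. Taking $\alpha=e^{-y}$ in Definition 1 gives $\mathbb P(Z>y)\le e^{-y}$ for $y>0$. Thus $\mathbb EZ\le1\le\log(1/\delta')$, which is the first inequality. Taking $u$ to be a coordinate vector and its negative gives $\mathbb P(|\eta_j|\ge1)\ge2p$ for each coordinate $j$. Summing over $j$ gives the second. $\square$

For (a), let $B_\star=\max_{\mathcal O_K}\|\theta_{i,t}\|\le B$. Each $\theta_{i,t}$ is a sum of three blocks of $\Theta^\star$, and $V_0\succeq I$, so also $B_\star\le\sqrt3\|\Theta^\star\|_{V_0}$. As in Appendix A.2,

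$$\mathbf{Regret}_K\le2B_\star K\le2\sqrt3\,\beta K.$$

On the other hand, Lemma 2, $N\ge2K$ and $Q_K\ge4K$ give

$$U_K(p)\ge\frac4p\,\beta\rho(\delta')\sqrt{Q_K}\ge\frac4p\,\beta\sqrt{4pK}\sqrt{4K}\ge16\beta K.$$

For (b), Lemma 2 gives $\rho(\delta')^2\ge\mathbb E\|\eta\|^2=N\ge K$. Hence $U_K(q)\ge\beta\rho(\delta')\sqrt{Q_K}\ge2BK\ge\mathbf{Regret}_K$. $\square$

### B.2 Proof of Proposition 2

**Part (a).** Let $Y_k\in[0,1]$ be the fraction of control actions at stage $k$, so that $\mathbf{Regret}_K=\sum_kY_k$. Let $m_k$ be the conditional mean of $Y_k$ given the earlier stages. By (1), $m_k\ge1/c$. The martingale differences $Y_k-m_k$ are uncorrelated and have variance at most $1/4$. Chebyshev's inequality gives

$$\mathbb P\Big(\mathbf{Regret}_K\le\frac K{2c}\Big)\le\frac{K/4}{(K/2c)^2}=\frac{c^2}K.$$

**Part (b).** Let $u_{i,t}\in\mathbb R^N$ have ones in the coordinates of $\theta$, $\theta_i^{\rm ind}$ and $\theta_t^{\rm time}$, and zeros elsewhere. Every pseudo-reward equals $1=u_{i,t}^\top\Theta^\star$. Whether $\phi_{i,t}$ is built from the played action or from the candidate treatment, it is either $u_{i,t}$ or $0$. It follows that $\hat\Theta_k=V_k^{-1}(V_k-V_0)\Theta^\star$. Since $V_k\succeq V_0$,

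$$\|\hat\Theta_k-\Theta^\star\|_{V_k}=\|V_0\Theta^\star\|_{V_k^{-1}}\le\|\Theta^\star\|_{V_0}=1.$$

Fix a pair $(i,t)$ of stage $k$, and write $u=u_{i,t}$ and $\tau=\|u\|_{V_k^{-1}}$. The last display and Cauchy–Schwarz give $|u^\top\hat\Theta_k|\le1+\tau$.

Let $e$ be the coordinate vector of $\theta_i^{\rm ind}$. Participant $i$ has at most two neighbors and at most $k-1$ earlier observations, each of weight at most $1/4$. Therefore

$$1=(e^\top u)^2\le(e^\top V_ke)\,\tau^2\le\Big(3+\frac{k-1}4\Big)\tau^2\le3k\tau^2.$$

Given the earlier stages, $u^\top\tilde\Theta_k$ is Gaussian with mean $u^\top\hat\Theta_k$ and standard deviation $\beta_k\tau$. The algorithm treats when this variable is positive. This has probability $\Phi(z)$, where $\Phi$ is the standard normal distribution function and $z=u^\top\hat\Theta_k/(\beta_k\tau)$. By the preceding bounds and (3),

$$|z|\le\frac{1+1/\tau}{\beta_k}\le\frac{1+\sqrt{3k}}{\beta_k}\le3.$$

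Since $\Phi(-3)>1/1000$, condition (1) holds with $c=1000$.

If $D_{\rm ind}+D_{\rm time}>0$ is fixed, then $\beta_k\ge k(D_{\rm ind}+D_{\rm time})$, and the same display gives $z=O(k^{-1/2})$. $\square$

**Remark 1** (Range of the penalties). With the source's choice $B_{\rm ind}=B_{\rm time}=B$, Theorem 1 holds for every $\lambda>0$. Indeed, $\beta_K\ge2B\sqrt K$, and Lemma 1 gives $Q_K\ge5K\log(5/4)>K$.

Some lower bound on $\gamma$ is necessary, even for the source's high-probability statement. In the instance of Section 5, take $K=1$, Gaussian sampling and $c=3$, and let $\sigma=D_{\rm ind}=D_{\rm time}=\gamma\to0$. The source's noise scale is then $v_1=\sigma c$, so $\beta_1=O(\sqrt\gamma)$, while $Q_1=O(\log(1/\gamma))$. Hence $U_1(q)\to0$, although $\mathbf{Regret}_1=1$ with probability $1/2$.
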